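# Can a Hybrid Hospital Learn Its Call-In Threshold from Length-of-Stay Records? A Diophantine Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** In the hybrid hospital of Zychlinski, Mendelson and Daw (2024), a remote patient's health score is a Brownian motion with constant drift, and the model is to be calibrated from length-of-stay (LOS) records. We ask whether such records suffice to choose the call-in threshold when the recovery rate is only approximately constant.

**Methodology/results:** The recovery rate is an unknown function of the score, in a small $C^s$ ball around a constant. Volatility and costs are known, and the optimal call-in level is interior. The hospital observes the LOS and outcome of $n$ patients for each of finitely many admission scores, all under one pilot call-in level. With a single admission score, the answer depends on the ratio of that score to the pilot level. If the ratio is badly approximable by rationals, then on a sufficiently small ball the minimax regret is of exact order $(\log n)^{-2s-2}$. For every other ratio, hence for almost every ratio, each ball contains two recovery rates with identical record distributions and different optimal thresholds. With two or more admission scores, almost every design is of the first kind.

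**Managerial implications:** Under these assumptions, LOS records support the choice of threshold at best logarithmically. If the hospital also records each patient's worst score, the regret is $O(n^{-(2s+2)/(2s+3)})$, with no arithmetic condition.

## 1. Introduction

A hospital that treats patients at home must decide how far a patient may deteriorate before being called in. Zychlinski, Mendelson and Daw (2024), henceforth ZMD, obtain the cost-minimizing threshold in closed form when the health score is a Brownian motion with negative drift. Their Remark 1 and Appendix C propose to calibrate the model from LOS data, which hospitals already keep, instead of from score trajectories.

If the drift is constant, this works well. With known volatility, the fraction of patients called in estimates the drift at rate $n^{-1/2}$, and the resulting threshold has regret $O(1/n)$. However, patients need not recover at the same speed at every level of severity. Our first question is whether LOS records still determine the best threshold when the recovery rate is merely close to constant. Our second question is how many records this takes.

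Our contributions are as follows. They assume known volatility and costs, a smooth recovery rate close to a constant, an interior optimum, and finitely many admission scores.

- **An arithmetic criterion for learning.** Let $x$ be the only admission score and $b$ the call-in level in force when the records were collected. The optimal level can be learned on some neighborhood of the Brownian model if and only if $x/b$ is badly approximable (Corollary 1). Irrationality identifies the Brownian model itself, but it does not identify all the models near it.

- **The minimax regret.** We prove upper and lower bounds that are uniform over designs (Theorem 1). They match at order $(\log n)^{-2s-2}$ for badly approximable designs and small enough neighborhoods. For other designs, they bound the regret that remains with unlimited data.

- **Two remedies.** Almost every choice of two admission scores restores learning, though only at the logarithmic rate (Corollary 2). Recording one more number per patient gives a polynomial rate for every design (Theorem 2).

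Section 2 reviews the literature and Section 3 presents the model. Section 4 treats the optimal level and exact identification. Section 5 contains the main results, Section 6 the remedies, and Section 7 concludes. The proofs are collected in the appendix.

## 2. Literature Review

Our work draws on two streams. The first uses hitting times to model hospital stays and to infer the dynamics behind them. Whitmore (1975) modeled LOS as a Brownian passage time, and ZMD added the call-in decision. Bal and Chou (2004) linked exit-time distributions to Sturm–Liouville theory. They showed that one such distribution recovers a coefficient when part of the dynamics is already known.

Recent work uses richer designs. Newton and Vega Coso (2026) recover both coefficients of a diffusion from two full spatial profiles of exit probabilities under resetting. The preprint arXiv:2612.37289 derives minimax reconstruction rates when the starting point is observed and uniformly distributed over the interval. Touhami (2026) fixes the starting point and varies the exit radius. In a hybrid hospital with finitely many patient types and one protocol, both the starting points and the boundary are fixed. We know of no minimax theory for this design.

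The second stream is inverse spectral theory. Three Dirichlet spectra, those of an interval and of its two parts, determine a potential when they do not overlap, and uniqueness fails when they do (Pivovarchik 1999, Gesztesy and Simon 1999; see also Fu, Wang and Wei 2017). For one patient type, our Proposition 1 is a probabilistic form of this theorem, and we claim no novelty for it. Stability from finitely many spectral data is studied by Marletta and Weikard (2005). Diophantine conditions are familiar in pointwise observation of heat and wave equations with known coefficients (Dolecki 1973; Jaffard, Tucsnak and Zuazua 1998).

Our proofs use the contour method of Levinson (1949) and the finite-rank deformations of Gelfand–Levitan theory (see Pöschel and Trubowitz 1987). To our knowledge, the criterion for identification on a whole neighborhood, the sharp stability modulus, and the regret bounds are new.

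## 3. Modeling Remote Recovery and the Hospital's Records

### 3.1. Dynamics of the Health Score

The remote volatility is known, and we choose the time unit so that $\sigma_R^2=2$. A remote patient's score follows
$$dX_t=-\theta(X_t)\,dt+\sqrt2\,dB_t .$$
We call $\theta$ the *recovery profile*. ZMD's model is $\theta\equiv\theta_R>0$. For an integer $s\ge1$ and $\delta>0$, the hospital knows only that $\theta$ belongs to
$$\Theta=\{\theta\in C^s[0,b]:\ \|\theta-\theta_R\|_{C^s}\le\delta\}.$$

### 3.2. The Records

During a pilot period, patients are discharged at score $0$ and called in at score $b$. A patient's *record* is the remote LOS $\tau$, with a plus sign for a call-in and a minus sign for a discharge. Travel and on-site care are as in ZMD, so they reveal nothing more about $\theta$.

Fix $0<\underline x\le\bar x<b$. A *design* is a list of admission scores $x_1<\dots<x_m$ in $[\underline x,\bar x]$, at least $\underline x$ apart. The hospital observes $n$ independent records for each admission score.

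### 3.3. Cost Structure and Regret

After the pilot, the hospital chooses a call-in level $y\in[\bar x,b]$. In ZMD's notation, $y=x+a$. A call-in at level $y$ has expected cost $\eta T+\mu y$, where $T$ is the travel time, $\mu=h_H/\theta_H$ and $\eta=h_T+\mu\theta_T$. These quantities and the remote cost rate $h_R$ are known.

Let $\tau_y$ be the exit time from $(0,y)$, and let $l_i$ be the share of arrivals of type $i$. The cost per patient is
$$V_\theta(y)=\sum_i l_i\Big(h_R\,\mathbb E_{x_i}\tau_y+(\eta T+\mu y)\,\mathbb P_{x_i}(X_{\tau_y}=y)\Big).$$

We work in the regime where ZMD's optimal threshold is interior.

**Assumption 1.** We have $\gamma:=\mu-h_R/\theta_R<0$. The Brownian optimum $y_0$, which solves $|\gamma|\big(y_0-(1-e^{-\theta_Ry_0})/\theta_R\big)=\eta T$, lies in $(\bar x,b)$.

The minimax regret is
$$\mathrm{Reg}_n=\inf_{\hat y}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[V_\theta(\hat y)-\min_{y\in[\bar x,b]}V_\theta(y)\Big],$$
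where $\hat y$ ranges over all rules based on the records.

Throughout, $\delta\le\delta_0$. The constant $\delta_0>0$, and a constant $C_0$ introduced below, depend only on $s,\theta_R,b,\underline x,\bar x$ and the costs. Positive constants $c,C$ may also depend on $\delta$. None of these depends on $n$, the design or the shares. We write $\|\cdot\|$ for the supremum norm, and $\asymp$ for equality up to such constants.

## 4. Preliminary Analyses: The Optimal Level and Identification

### 4.1. Characterizing the Optimal Level

Define
$$g(y)=e^{-\frac12\int_0^y\theta},\qquad P(y)=\frac{\int_0^yg^{-2}}{\int_0^bg^{-2}},\qquad R=\frac{P}{P'}=g^2\int_0^yg^{-2}.$$
Here $P(y)$ is the pilot call-in probability from score $y$. Let
$$J_\theta(y)=\mu R(y)+h_R\int_0^yR-\eta T-\mu y. \tag{1}$$

**Lemma 1.** *For $\theta\in\Theta$, the optimal level $y_\theta$ is the unique zero of $J_\theta$ in $(\bar x,b)$. On $[\bar x,b]$,*
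$$|J_\theta(y)|\asymp|y-y_\theta|,\qquad V_\theta(y)-V_\theta(y_\theta)\asymp(y-y_\theta)^2 .$$

For a constant profile, $J_\theta=0$ is ZMD's first-order condition.

### 4.2. Identifying a Single Profile

Let $Q=\theta^2/4-\theta'/2$, so that $g''=Qg$. A *mode* of $\theta$ is an eigenfunction of $-d^2/dy^2+Q$ that vanishes at $0$ and $b$.

**Proposition 1.** *The record distributions determine $\theta\in C^1[0,b]$ among all $C^1$ profiles if and only if no mode of $\theta$ vanishes at every admission score. In particular, a constant profile is determined if and only if some $x_i/b$ is irrational.*

Informally, a mode that vanishes at the admission score splits into a part above that score and a part below it. The records cannot tell how the mode's weight is divided between the two.

## 5. Learning the Call-In Level from LOS Records

The $q$th Brownian mode vanishes at the multiples of $b/q$. A perturbation of size $\delta$ can move these zeros by order $\delta/q^2$. This is also the scale at which every real number has rational approximations, so the quality of those approximations decides the problem.

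Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. For integers $q\ge1$, put
$$D(q)=q\max_i\langle qx_i/b\rangle,\qquad q(\varepsilon)=\inf\{q\ge1:\ D(q)\le\varepsilon\},$$
with $\inf\emptyset=\infty$.

### 5.1. What the Records Reveal

**Proposition 2 (stability).** *Let $\theta,\tilde\theta\in\Theta$. Suppose that for every type, their record distribution functions differ by at most $\epsilon\le1/2$. Then*
$$\|\tilde\theta-\theta\|\le C\Lambda^{-s},\qquad |y_{\tilde\theta}-y_\theta|\le C\Lambda^{-s-1},\qquad\text{where }\Lambda=\min\{\log(1/\epsilon),\,q(C_0\delta)\}.$$

### 5.2. What the Records Conceal

Both terms in $\Lambda$ reflect real obstructions.

**Proposition 3 (exact twins).** *There is $c>0$ such that, if $q(c)<\infty$, two profiles in $\Theta$ have identical record distributions for every type, while their optimal levels are at least $c\,q(c)^{-s-1}$ apart.*

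**Proposition 4 (near twins).** *For every large integer $N$ there is $\theta^\sharp\in\Theta$ with $|y_{\theta^\sharp}-y_0|\ge cN^{-s-1}$ and the following property. From every admission score in $[\underline x,\bar x]$, the record distributions under $\theta^\sharp$ and under the constant $\theta_R$ are within $Ce^{-cN}$ in total variation.*

### 5.3. The Minimax Regret

**Theorem 1.** *Under Assumption 1, for each $\delta\in(0,\delta_0]$ there are $c,C>0$ such that, for every design and every $n\ge2$,*
$$c\,\min\{\log n,\ q(c)\}^{-2s-2}\ \le\ \mathrm{Reg}_n\ \le\ C\,\min\{\log n,\ q(C_0\delta)\}^{-2s-2}.$$

The upper bound is attained by fitting a profile to the empirical record distributions and using that profile's optimal level.

Call a design *badly approximable* if $\inf_qD(q)>0$. For one type, this is the classical notion for the number $x_1/b$. It holds for quadratic irrationals such as the golden section, and it fails for almost every number (Khinchin 1964).

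**Corollary 1 (dichotomy).** *Under Assumption 1 and for $\delta\in(0,\delta_0]$:*

1. *If the design is badly approximable and $C_0\delta<\inf_qD(q)$, then $\mathrm{Reg}_n\asymp(\log n)^{-2s-2}$.*
2. *If the design is not badly approximable, then $\inf_n\mathrm{Reg}_n>0$, however small $\delta$ is.*

For a typical single type, the Brownian model is therefore identified, but arbitrarily close to it lie pairs of models that no amount of data can separate and that call for different thresholds. Case 2 also covers every integer-valued scoring scale, whatever the number of types, because then $D(b)=0$.

## 6. Two Remedies

### 6.1. Multiple Patient Types

**Corollary 2.** *For $m\ge2$, Lebesgue-almost every design is badly approximable. Under Assumption 1, such a design has $\mathrm{Reg}_n\asymp(\log n)^{-2s-2}$ for all sufficiently small $\delta$.*

Additional types cannot improve this rate. Proposition 4 holds for all admission scores in $[\underline x,\bar x]$ at once, so the logarithmic lower bound persists even if admission scores are continuously distributed on that interval.

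### 6.2. Recording the Worst Score

**Theorem 2.** *Let Assumption 1 hold and $\delta\le\delta_0$. Suppose that the records of one type also contain $\max_{t\le\tau}X_t$. Then, for every design, some rule has expected regret at most $Cn^{-(2s+2)/(2s+3)}$, uniformly over $\Theta$.*

The rule uses only the average LOS and the empirical distribution of the worst score.

## 7. Discussion and Conclusion

LOS records that fit the Brownian model well give only weak assurance about its threshold. With $s=1$, halving the worst-case regret of a badly approximable design requires, asymptotically, a power of $n$ rather than a multiple of $n$ if the reduction is to be repeated, since the regret is of order $(\log n)^{-4}$. With worst scores the regret is $O(n^{-4/5})$. The practical advice is to record the worst score, since no hospital can implement an irrational ratio.

The results have limits. The upper bounds use known volatility and a small ball, while the lower bounds carry over to any larger model class. The tolerances $c$ and $C_0\delta$ in Theorem 1 differ, so the permanent regret in Case 2 is bracketed rather than determined. That regret is small when $q(C_0\delta)$ is large, and we have not measured it on clinical data. We do not claim that the rate in Theorem 2 is optimal. Pilots that vary the call-in level across patients are a natural next question.

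## Appendix: Proofs

**Proof of Lemma 1.** The function $P$ is a scale function, so the call-in probability from $x$ at level $y$ is $p=P(x)/P(y)$. The Green function of $(0,y)$ gives
$$\mathbb E_x\tau_y=(1-p)\int_0^xR+\int_x^y\Big(\frac{P(x)}{P(u)}-p\Big)R(u)\,du. \tag{2}$$
Since $dp/dy=-p/R(y)$, differentiation gives
$$V_\theta'(y)=\frac{\sum_il_iP(x_i)}{P(y)R(y)}\,J_\theta(y).$$
The prefactor is $\asymp1$ on $[\bar x,b]$. From $P''=\theta P'$ we get $R'=1-\theta R$, and hence $J_\theta'=(h_R-\mu\theta)R$. For small $\delta_0$, Assumption 1 gives $J_\theta'\asymp1$ on $[\bar x,b]$ and $J_\theta(\bar x)<0<J_\theta(b)$. The claims follow. ∎

### A.1. Spectral Preliminaries

Consider the equation
$$u''=(Q+z)u,\qquad z=k^2,\quad r=\operatorname{Re}k\ge0. \tag{3}$$
Let $S(y,y')$ solve (3) in $y$, with value $0$ and slope $1$ at $y=y'$. Put
$$\phi(y)=S(y,0),\qquad \psi(y)=S(b,y),\qquad W(z)=S(b,0).$$
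All three are entire in $z$.

We use the standard Volterra estimates (Pöschel and Trubowitz 1987, Chapter 1). They are uniform for bounded $Q$. For $y'\le y$ and $|k|\ge1$,
$$S=\frac{\sinh k(y-y')}{k}+O\Big(\frac{e^{r(y-y')}}{|k|^2}\Big),\qquad \partial_yS,\ -\partial_{y'}S=\cosh k(y-y')+O\Big(\frac{e^{r(y-y')}}{|k|}\Big). \tag{4}$$
For $|k|\le1$ these functions are bounded.

The zeros of $W$ are simple and equal $z_j=-\lambda_j$, where $0<\lambda_1<\lambda_2<\cdots$ are the eigenvalues of the modes. For $\theta\in\Theta$, the min–max principle gives
$$|\lambda_j-(j\pi/b)^2-\theta_R^2/4|\le\|Q-\theta_R^2/4\|=O(\delta), \tag{5}$$
with an implied constant independent of $\delta$. We take $\delta_0$ small enough that $Q>0$, so $\lambda_j\asymp j^2$.

At $z_j$ we have $\psi=\beta_j\phi$ and $W'(z_j)=\beta_j\int_0^b\phi^2$. By (4), $|\phi|\le C/j$ and $|\phi'|\le C$, so $|\phi''|\le Cj$ and $|\beta_j|=1/|\phi'(b)|\ge c$. As $\phi'(0)=1$, we also have $\phi(y)\ge y/2$ on $[0,c/j]$. Therefore
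$$|W'(z_j)|\ge c/j^3. \tag{6}$$

Let $L^+(x,z)=\mathbb E_x[e^{-z\tau};X_\tau=b]$ and $L^-(x,z)=\mathbb E_x[e^{-z\tau};X_\tau=0]$. If $u$ solves (3), then $v=u/g$ solves $v''-\theta v'=zv$. Itô's formula therefore gives, for $\operatorname{Re}z\ge0$,
$$\frac ug(x)=L^+(x,z)\,\frac ug(b)+L^-(x,z)\,\frac ug(0). \tag{7}$$
In particular,
$$L^+=\frac{g(b)\phi(x)}{g(x)W},\qquad L^-=\frac{\psi(x)}{g(x)W}. \tag{8}$$

### A.2. Stability

Tildes refer to a second profile $\tilde\theta$. Put $d=\tilde\theta-\theta$ and $\kappa=g(b)/\tilde g(b)$, and define
$$F(y,z)=\psi\tilde\phi-\kappa\phi\tilde\psi,\qquad w_j=\beta_j\tilde\phi(\cdot,z_j)-\kappa\tilde\psi(\cdot,z_j).$$
Then $F(y,z_j)=\phi(y,z_j)w_j(y)$ and $w_j(0)=-\kappa\tilde W(z_j)$. By (8),
$$L^-\tilde L^+-L^+\tilde L^-=\frac{\tilde g(b)\,F}{g\tilde g\,W\tilde W}. \tag{9}$$
At $z=0$, the left side is $\tilde P-P$.

The next two lemmas hold uniformly on $\Theta$. They also hold for any two $C^1$ profiles, with constants depending on the pair.

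**Lemma 2.** *For large $N$ and $K=(N+\frac12)\pi/b$,*
$$\|\tilde P-P\|\le C\sum_{j\le N}\|w_j\|+C\big(K^{-1}|1-\kappa|+K^{-2}\|d\|\big).$$

**Proof of Lemma 2.** Let $|k|=K$ with $r>0$. Variation of constants gives
$$\tilde\phi(y)-\phi(y)=\int_0^yS(y,y')\Big(\frac{(\theta+\tilde\theta)d}{4}-\frac{d'}2\Big)(y')\,\tilde\phi(y')\,dy'.$$
Integrate the $d'$ term by parts. There are no boundary terms, and by (4),
$$\partial_{y'}\big[S(y,y')\tilde\phi(y')\big]=\frac{\sinh k(y-2y')}{k}+O(e^{ry}K^{-2}).$$
Since $\int_0^ye^{r|y-2y'|}dy'\le e^{ry}/r$ and $r\le K$, we obtain
$$|\tilde\phi-\phi|\le \frac{C\|d\|e^{ry}}{Kr}.$$
By symmetry, $|\tilde\psi-\psi|\le C\|d\|e^{r(b-y)}/(Kr)$.

On this circle $|\sinh kb|\ge ce^{rb}$, so $|W|\ge ce^{rb}/K$ for large $N$. Writing
$$F=(1-\kappa)\phi\tilde\psi+\psi(\tilde\phi-\phi)-\phi(\tilde\psi-\psi),$$
we find $|F/W|\le C\big(|1-\kappa|/K+\|d\|/(Kr)\big)$. Because $|1+z/K^2|=2r/K$, the integral
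$$\frac1{2\pi i}\oint_{|z|=K^2}\frac{F(y,z)}{W(z)}\Big(1+\frac z{K^2}\Big)\frac{dz}z$$
is $O(K^{-1}|1-\kappa|+K^{-2}\|d\|)$.

The poles inside the contour are among $0,z_1,\dots,z_N$. By (9), the residue at $0$ has modulus $\asymp|\tilde P-P|(y)$. By (6), the residue at $z_j$ is $O(\|w_j\|)$. ∎

**Lemma 3.** *If the record distribution functions from $x$ differ by at most $\epsilon\le1$, then for every $j$,*
$$|\phi(x,z_j)|\,\big(|w_j(0)|+|w_j(x)|\big)\le C\epsilon^{1/6}e^{Cj}.$$

**Proof of Lemma 3.** In the sector $\operatorname{Re}z\ge|z|/2$, integration by parts gives $|L^\pm-\tilde L^\pm|\le4\epsilon$ at $x$.

Consider the entire functions $W\tilde W(L^+-\tilde L^+)(x,\cdot)$ and $F(x,\cdot)$. Both are bounded by $Ce^{2b|z|^{1/2}}$ everywhere. In the sector they are bounded by $C\epsilon e^{2b|z|^{1/2}}$, using (9) for the second.

The circle $z=\lambda_j(-1+2e^{i\vartheta})$ is centered at $z_j$ and lies in the sector for $|\vartheta|\le\pi/6$. This is one sixth of the circle. Subharmonicity of the logarithm of the modulus therefore bounds both functions at $z_j$ by $C\epsilon^{1/6}e^{Cj}$. Their values there are $g(b)\phi(x)\tilde W/g(x)$ and $\phi(x)w_j(x)$. ∎

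**Proof of Proposition 2.** Let $j<q(C_0\delta)$ and $\omega=j\pi/b$. By (5), both $Q+z_j$ and $\tilde Q+z_j$ equal $-\omega^2+O(\delta)$. The Volterra equation then shows that $\phi(y,z_j)$ and $\tilde\phi(y,z_j)$ both equal
$$\omega^{-1}\sin\omega y+O(\delta/j^2),$$
with an implied constant independent of $\delta$.

Some type $i$ has $|\sin\omega x_i|\ge2D(j)/j>2C_0\delta/j$. For $C_0$ large, it follows that
$$|\phi(x_i,z_j)|\ge\delta/j^2,\qquad|\tilde\phi(x_i,z_j)|\ge\delta/j^2 .$$
The first inequality and Lemma 3 bound $|w_j(0)|$ and $|w_j(x_i)|$ by $C\epsilon^{1/6}e^{Cj}$. Next,
$$w_j=w_j'(0)\,\tilde\phi-w_j(0)\,\partial_{y'}\tilde S(\cdot,0),$$
and both basis solutions are bounded. Evaluating at $x_i$ and using the second inequality bounds $w_j'(0)$. Hence $\|w_j\|\le C\epsilon^{1/6}e^{Cj}$.

The proposition is trivial for bounded $\Lambda$, and the case $\Lambda=\infty$ follows by letting $\epsilon\downarrow0$. Otherwise take $N=\lfloor c\Lambda\rfloor<q(C_0\delta)$, with $c$ so small that
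$$\sum_{j\le N}\|w_j\|\le C\epsilon^{1/12}\le CK^{-s-2}.$$

Let $v=\tilde P-P$, which satisfies $\|v^{(s+2)}\|\le C$. We have $\theta=P''/P'$, $g(b)^{-2}=P'(b)/P'(0)$ and $P'\ge c$. Therefore $|1-\kappa|\le C\|v'\|$ and $\|d\|\le C(\|v'\|+\|v''\|)$. Lemma 2 becomes
$$\|v\|\le C\big(K^{-s-2}+K^{-1}\|v'\|+K^{-2}\|v''\|\big). \tag{10}$$

The Landau–Kolmogorov inequality on $[0,b]$ states that
$$h^l\|v^{(l)}\|\le C\big(\|v\|+h^{s+2}\|v^{(s+2)}\|\big)\qquad(0<h\le b,\ l=1,2).$$
Take $h=A/K$ with $A\ge1$. The last two terms of (10) are then at most $CA^{-1}\big(\|v\|+(A/K)^{s+2}\big)$. For a large fixed $A$, the term in $\|v\|$ is absorbed by the left side.

Thus $\|v\|\le CK^{-s-2}$, and so $\|v'\|\le CK^{-s-1}$ and $\|v''\|\le CK^{-s}$. This proves the bound on $d$. Finally, $\|J_{\tilde\theta}-J_\theta\|\le C\|\tilde R-R\|\le C(\|v\|+\|v'\|)$, and Lemma 1 gives the bound on the optimal levels. ∎

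### A.3. Deforming a Profile

Fix $\alpha\in[0,b)$. Let $e=(e_j)$ be a finite column vector of real solutions of $e_j''=(Q-\lambda_j)e_j$ that vanish at $\alpha$ and $b$. In this subsection, $\lambda_j>0$ are the corresponding eigenvalues on $[\alpha,b]$.

Let $\mathsf t=\operatorname{diag}(t_j)$ have small nonzero entries. On $[\alpha,b]$, define
$$\Gamma(y)=\int_\alpha^yee^\top,\qquad \mathsf M=(\mathsf t^{-1}+\Gamma)^{-1},\qquad f=\mathsf Me,\qquad \xi=e^\top f,\qquad Q^\sharp=Q-2\xi'.$$
For a solution $u$ of (3) with $\operatorname{Re}z\ge0$, define
$$U_j=\frac{e_ju'-e_j'u}{z+\lambda_j},\qquad u^\sharp=u-f^\top U .$$
Note that $U_j'=e_ju$. Taking $z=0$ and $u=g$ defines $g^\sharp$. The next lemma is classical, and we include the verification.

**Lemma 4.** *On $[\alpha,b]$, $u^\sharp$ solves (3) with $Q^\sharp$ in place of $Q$. Moreover, $u^\sharp=u$ at every common zero of the $e_j$.*

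**Proof of Lemma 4.** We have $\mathsf M'=-ff^\top$, so $f'=\mathsf Me'-\xi f$ and $\xi'=2f^\top e'-\xi^2$.

Let $\mathsf L=\operatorname{diag}(\lambda_j)$. Then $\mathsf L\Gamma-\Gamma\mathsf L=ee'^\top-e'e^\top$, because the two sides have the same derivative and vanish at $\alpha$. Multiplying by $\mathsf M$ on both sides and applying the result to $e$ gives
$$\mathsf M\mathsf Le=\mathsf Lf+(f^\top e')f-\xi\mathsf Me'.$$
Substituting this into $f''=-(f^\top e')f+\mathsf M(Q-\mathsf L)e-\xi'f-\xi f'$ yields $f''=(Q^\sharp-\mathsf L)f$. Therefore
$$(u^\sharp)''-(Q^\sharp+z)u^\sharp=f^\top(\mathsf L+z)U-2f'^\top e\,u-f^\top(eu)'+2\xi'u=0 .$$
The second claim holds because $f=0$ wherever $e=0$. ∎

Suppose $g^\sharp$ is a positive solution of $(g^\sharp)''=Q^\sharp g^\sharp$ on $[0,b]$. Then the profile $\theta^\sharp=-2(g^\sharp)'/g^\sharp$ has potential $Q^\sharp$. Apply (7) for $\theta^\sharp$ to $u^\sharp$, where $u=gL^\pm(\cdot,z)$. Since Laplace transforms of subprobabilities have modulus at most $1$, we get
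$$|L^{\sharp\pm}(x,z)-L^\pm(x,z)|\le3\max_{y\in\{0,x,b\}}\Big|\frac{u^\sharp}{g^\sharp}-\frac ug\Big|(y). \tag{11}$$

**Proof of Proposition 1.** Suppose a mode $e$ vanishes at every $x_i$. Deform with this one function, $\alpha=0$, and a small weight $t$. Then $g^\sharp>0$, and Lemma 4 and (11) show that all record distributions are unchanged. The function $\xi=te^2/(1+t\int_0^ye^2)$ is not constant, so $\theta^\sharp\ne\theta$.

Conversely, suppose no mode vanishes at every $x_i$, and let $\tilde\theta$ have the same record distributions. For each $j$, choose $i$ with $\phi(x_i,z_j)\ne0$. Lemma 3 with $\epsilon=0$ gives $w_j(0)=w_j(x_i)=0$.

The meromorphic function $\tilde L^+(x_i,\cdot)=L^+(x_i,\cdot)$ has a pole at $z_j$, and the zeros of $\tilde W$ are simple. Hence $\tilde\phi(x_i,z_j)\ne0$, which forces $w_j\equiv0$. Letting $N\to\infty$ in Lemma 2 gives $\tilde P=P$, so $\tilde\theta=\theta$.

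The last claim follows because the modes of a constant profile are $\sin(j\pi y/b)$. ∎

**Lemma 5.** *Let $\theta\in\Theta$. Suppose that $\|e_j^{(l)}\|\le CN^l$ for $l\le s+1$, and $\lambda_j\ge cN^2$. Let $\bar t=\sum_j|t_j|=t_0N^{-s}$ with $t_0$ small, and put $\Xi=\sum_jt_je_j^2/\lambda_j$, extended by zero to $[0,\alpha]$. If $\alpha>0$, assume that $g^\sharp$ has a $C^{s+1}$ extension to $[0,b]$ with $\|g^\sharp-g\|_{C^{s+1}[0,\alpha]}\le C\bar t/N^2$. Then*
$$\|\theta^\sharp-\theta\|_{C^s}\le Ct_0,\qquad J_{\theta^\sharp}-J_\theta=\mu R\,\Xi'+O(\bar t/N^2).$$

**Proof of Lemma 5.** We have $f=\mathsf te-\mathsf t\Gamma f$, and the entries of $\Gamma^{(l)}$ are $O(N^l)$. Induction on $l$ gives, in the $\ell^1$ norm,
$$|f^{(l)}|_1\le C\bar tN^l\quad(l\le s+1),\qquad |f-\mathsf te|_1\le C\bar t^{\,2}.$$
For $u=g$ we have $U_j=-ge_j'/\lambda_j+O(N^{-2})$ and $\|U_j^{(l)}\|\le CN^{l-1}$.

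It follows that $\|g^\sharp-g\|_{C^{s+1}}\le C\bar tN^s=Ct_0$, which proves the first claim. Since $\bar t\le1/N$, it also follows that
$$g^\sharp/g=1+\tfrac12\Xi'+O(\bar t/N^2).$$

Here $\Xi=O(\bar t/N^2)$ and $\Xi'=O(\bar t/N)$. Integration by parts shows that $\int_0^yg^{-2}\Xi'$ and $\int_0^yR\,\Xi'$ are $O(\bar t/N^2)$. Thus
$$R^\sharp=(g^\sharp)^2\int_0^y(g^\sharp)^{-2}=R(1+\Xi')+O(\bar t/N^2),$$
and (1) gives the second claim. ∎

**Proof of Proposition 3.** We first find constants $c_1,q_0$ such that twins exist whenever $q\ge q_0$ and $D(q)\le c_1$.

*Step 1: a mode that vanishes at all admission scores.* Let $p_i$ be the integer nearest to $qx_i/b$. Fix a smooth $\varphi$ with $\varphi(0)=1$, supported where $|y|<\min\{\underline x,b-\bar x\}$. Put
$$\chi(y)=y+\sum_i(p_ib/q-x_i)\,\varphi(y-x_i),\qquad \omega=q\pi/b,\qquad e=(\chi')^{-1/2}\sin\omega\chi .$$
Then $\|\chi-\mathrm{id}\|_{C^{s+3}}\le CD(q)/q^2$, and $e$ vanishes at $0$, $b$ and every $x_i$. Direct differentiation gives $e''=(\hat Q-\omega^2)e$, where
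$$\hat Q=(\chi')^{1/2}\big((\chi')^{-1/2}\big)''+\omega^2(1-\chi'^2),\qquad\|\hat Q\|_{C^s}\le CD(q).$$

For $|\rho-\theta_R|\le\delta/2$, let $g_\rho$ solve $g_\rho''=(\rho^2/4+\hat Q)g_\rho$ with $g_\rho(0)=1$ and $g_\rho'(0)=-\rho/2$. Put $\theta_\rho=-2g_\rho'/g_\rho$. For small $c_1$, we have $g_\rho>0$ and
$$\|\theta_\rho-\rho\|_{C^s}\le CD(q)\le\delta/4 .$$
The function $e$ is a mode of every $\theta_\rho$, with eigenvalue $\lambda=\omega^2+\rho^2/4$.

*Step 2: placing the optimum.* For the constant profile $\rho$,
$$J(y)=-\eta T+(h_R-\mu\rho)\int_0^y\!\!\int_0^{y'}e^{-\rho u}\,du\,dy' .$$
This is strictly decreasing in $\rho$, so the optimal level is strictly increasing in $\rho$.

The level $y_{\theta_\rho}$ is continuous in $\rho$, and it lies within $CD(q)$ of the optimum for the constant $\rho$. For small $c_1$, its range therefore contains an interval of length $c$. For large $q_0$, we can then choose $\rho$ so that $\theta=\theta_\rho$ satisfies $\sin\big(2\omega\chi(y_\theta)\big)=1$.

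*Step 3: the twin.* Deform $\theta$ using $e$, with $\alpha=0$ and weight $t=t_0q^{-s}$. By Lemma 4 and (11), the record distributions are unchanged. By Lemma 5 with $N=q$, we have $\theta^\sharp\in\Theta$ for small $t_0$.

Since $(e^2)'=\omega\sin2\omega\chi+O(1)$, we have $\Xi'(y_\theta)\ge ct/q$. For large $q_0$, Lemma 5 gives $|J_{\theta^\sharp}(y_\theta)|\ge cq^{-s-1}$. Lemma 1 then gives $|y_{\theta^\sharp}-y_\theta|\ge cq^{-s-1}$.

Finally, let $q_1=q(c_1/q_0^2)$ be finite, and take $q=q_0q_1$. Then $q\ge q_0$ and $D(q)\le q_0^2D(q_1)\le c_1$. The proposition follows for a small enough $c$, because $q(\cdot)$ is nonincreasing. ∎

**Proof of Proposition 4.** Start from $\theta\equiv\theta_R$. Fix an integer $p$ so large that
$$\alpha=y_0-\frac{b-y_0}{4p-1}>\bar x,$$
and set $\nu=2\pi p/(b-\alpha)$. Then $\nu(y_0-\alpha)=\pi/2$. For $|j|\le N$, take
$$\omega_j=(5N+j+\tfrac12)\nu,\qquad e_j=\sin\omega_j(y-\alpha),\qquad t_j=\bar t\,(-1)^j4^{-N}\binom{2N}{N+j},$$
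with $\bar t=t_0N^{-s}$. Each $e_j$ vanishes at $\alpha$ and $b$. We have $\lambda_j=\omega_j^2+\theta_R^2/4$ and $\sum_j|t_j|=\bar t$.

*Step 1: extension below $\alpha$.* The binomial theorem gives
$$H(u):=\sum_jt_j\cos\omega_ju=\bar t\,\cos\big((5N+\tfrac12)\nu u\big)\sin^{2N}(\nu u/2).$$
Also,
$$\sum_jt_je_j(y)e_j(y')=\tfrac12\big[H(y-y')-H(y+y'-2\alpha)\big].$$
In the Neumann series $\xi=\sum_{l\ge0}(-1)^le^\top(\mathsf t\Gamma)^l\mathsf te$, each term is an iterated integral over $[\alpha,y]$ of products of this kernel. Hence the smooth function $\xi$ is $O((y-\alpha)^{2N})$. For large $N$, setting $Q^\sharp=Q$ on $[0,\alpha]$ therefore gives a $C^{s-1}$ potential on $[0,b]$.

Continue each $u^\sharp$ to $[0,\alpha]$ as a solution, and write $\zeta^2=z+\theta_R^2/4$. From $f(\alpha)=0$ and $f'(\alpha)=\mathsf te'(\alpha)$, we obtain on $[0,\alpha]$
$$u^\sharp(y)=u(y)+\Upsilon(z)\,u(\alpha)\,\frac{\sinh\zeta(y-\alpha)}{\zeta},\qquad \Upsilon(z)=\sum_jt_jG(\omega_j),\quad G(\omega)=\frac{\omega^2}{\zeta^2+\omega^2}. \tag{12}$$

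Up to sign, $\Upsilon$ is $\bar t\,4^{-N}$ times a difference of $G$ of order $2N$ and step $\nu$. That difference is at most $\nu^{2N}\max|G^{(2N)}|$, with the maximum taken over $[\omega_{-N},\omega_N]$.

If $|\zeta|\le N\nu$, then $|G|\le4/3$ on every disc of radius $2N\nu$ centered in this interval. Cauchy's estimate and $(2N)!\le(2N)^{2N}$ give
$$|\Upsilon(z)|\le2\bar t\,4^{-N}\qquad(|\zeta|\le N\nu). \tag{13}$$
At $z=0$, (12) and (13) verify the extension hypothesis of Lemma 5. So $\theta^\sharp\in\Theta$ for small $t_0$.

*Step 2: the optimum moves.* We have $\sin2\omega_j(y_0-\alpha)=(-1)^{N+j}$, so all terms of $\Xi'(y_0)$ have the same sign. Therefore
$$|\Xi'(y_0)|=\sum_j|t_j|\,\omega_j/\lambda_j\ge c\bar t/N .$$
Lemmas 5 and 1 give $|y_{\theta^\sharp}-y_0|\ge cN^{-s-1}$ for large $N$.

*Step 3: the records barely move.* Let $z$ be imaginary and $x\in[\underline x,\bar x]$. At $b$ we have $u^\sharp=u$ and $g^\sharp=g$. For $|\zeta|\le N\min\{\nu,(\log2)/b\}$, the estimates (11)–(13) give
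$$|L^{\sharp\pm}-L^\pm|\le C4^{-N}e^{b|\zeta|}\le C2^{-N}.$$
For larger $|\zeta|$, (4) and (8) bound all four transforms by $Ce^{-c|z|^{1/2}}$.

By Plancherel's theorem, the two record densities are within $Ce^{-cN}$ in $L^2$. Expected exit times are uniformly bounded on $\Theta$, so the Markov property gives $\mathbb P(\tau>N)\le Ce^{-cN}$ under both profiles. Cauchy–Schwarz on $[-N,N]$ now bounds the total variation distance by $Ce^{-cN}$. ∎

### A.4. Regret Bounds

**Proof of Theorem 1.** *Upper bound.* Measure fit by the largest difference, over all types, between model and empirical distribution functions. Choose $\hat\theta\in\Theta$ whose fit is within $n^{-1/4}$ of the best. This can be done measurably by searching a countable set that is dense for this distance. Use $\hat y=y_{\hat\theta}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the true profile fits to within $n^{-1/4}$, except with probability at most $2me^{-2\sqrt n}$. Outside that event, Proposition 2 applies for large $n$ with $\epsilon=3n^{-1/4}$. Lemma 1 converts its conclusion into the stated bound. The regret is always bounded and $m\le\bar x/\underline x$, which handles the exceptional event and small $n$.

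*Lower bound.* Suppose two profiles in $\Theta$ have full-sample distributions within $1/2$ in total variation. By Lemma 1 and Le Cam's two-point argument, $\mathrm{Reg}_n$ is at least $c$ times the squared distance between their optimal levels.

Proposition 3 therefore gives $\mathrm{Reg}_n\ge c\,q(c)^{-2s-2}$. Proposition 4 with $N=\lceil C\log n\rceil$ and $C$ large gives $\mathrm{Reg}_n\ge c(\log n)^{-2s-2}$. The larger of the two is the stated bound. ∎

**Proof of Corollary 1.** In Case 1, $q(C_0\delta)=\infty$, while the lower bound in Theorem 1 is always at least $c(\log n)^{-2s-2}$. In Case 2, $q(\varepsilon)$ is finite for every $\varepsilon>0$. ∎

**Proof of Corollary 2.** The set of designs with $D(q)\le1$ has measure $O(q^{-m})$, which is summable for $m\ge2$. By the Borel–Cantelli lemma, almost every design has $D(q)>1$ for all but finitely many $q$. Almost every design also has $D(q)>0$ for all $q$. Hence $\inf_qD(q)>0$, and Corollary 1 applies. ∎

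**Proof of Theorem 2.** Let $x$ be the admission score of the type in question. For $y\in[x,b]$, put
$$A(y)=\mathbb P_x\Big(\max_{t\le\tau}X_t\ge y\Big)=\frac{P(x)}{P(y)}.$$
Uniformly on $\Theta$, we have $\|A\|_{C^{s+2}}\le C$, $-A'\ge c$ and $1-A(b)\ge c$. Moreover, $R=-A/A'$ on $[x,b]$, and (2) gives
$$\int_0^xR=\frac{\mathbb E_x\tau-\int_x^b\big(A-A(b)\big)R}{1-A(b)}. \tag{14}$$

Estimate $A$ and $\mathbb E_x\tau$ by their empirical versions. Their $L^4$ errors are $O(n^{-1/2})$.

Estimate $A'(y)$ by a one-sided finite difference of the empirical $A$, with nodes in $[x,b]$ and step $h=cn^{-1/(2s+3)}$, that is exact for polynomials of degree $s+1$. Its bias is $O(h^{s+1})$. It equals $h^{-1}$ times a fixed combination of empirical frequencies of intervals of probability $O(h)$. Its random error is therefore $O((nh)^{-1/2})$ in $L^4$.

Truncate all estimates to their known ranges, and substitute them into $R=-A/A'$, (14) and (1). The resulting $\hat J$ satisfies, for every $y\in[\bar x,b]$,
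$$\|\hat J(y)-J_\theta(y)\|_{L^4}\le Cr_n,\qquad r_n=n^{-(s+1)/(2s+3)}.$$

Let $\hat y=\bar x+\operatorname{Leb}\{y\in[\bar x,b]:\hat J(y)<0\}$. By Lemma 1,
$$|\hat y-y_\theta|\le\int_{\bar x}^b\mathbf 1\big\{|\hat J-J_\theta|(y)\ge c|y-y_\theta|\big\}\,dy.$$
Minkowski's and Markov's inequalities give
$$\|\hat y-y_\theta\|_{L^2}\le\int_{\bar x}^b\min\Big\{1,\frac{Cr_n^2}{(y-y_\theta)^2}\Big\}\,dy\le Cr_n .$$
By Lemma 1, the expected regret is at most $Cr_n^2$. ∎
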